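# Explaining Weights under Flooding: Dimension-Free Clone-Robustness for Metrics of Negative Type, and Its Limits in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighting of posts is *explainable* if deleting a post rescales all distant weights by one common factor, so that the remaining effect is described by local, possibly negative, sharing coefficients. We ask whether an explainable weighting that depends only on pairwise distances can withstand an attacker who floods every topic with near-duplicates.

For metrics of negative type, which include Euclidean distance in any dimension and the angular, Hamming and Jaccard distances, it can. We construct an explainable weighting that satisfies all the clone-robustness axioms of Berriaud, Wangsutthitham and Wattenhofer. If the feed consists of variants of $t$ originals, it gives a fixed-radius neighborhood of every post a share $\Omega_\varepsilon(t^{-1-\varepsilon})$, whatever the dimension and the number of variants. The construction is finite but not efficient.

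For arbitrary metrics, it cannot. Whatever the radii, every explainable weighting misses the fair share $1/t$ by a factor $n^{\Omega(1)}$ on some feeds of $n$ posts. A polynomial-time rule makes this exponent exponentially small in the radii. Finally, no $k$-clone-robust graph weighting function admits edge-sharing coefficients for all edges, for any $k$, which settles a question of the same authors.

## 1 Introduction

You publish a post on a subject that nobody else is discussing. Overnight, a campaign takes the few dozen other stories in the feed and releases a million paraphrases of each. You would like two assurances from the platform. Your subject should remain visible, since nothing new has been said. And if your post loses ground relative to the rest of the feed, the platform should be able to point to the nearby posts that are responsible.

Berriaud, Wangsutthitham and Wattenhofer [2] argue that weighting functions should offer both robustness and explanations. Their model of an explanation comes from the volumetric rule $g_r$ of [1], for which deleting a post causes a local transfer of weight followed by a global rescaling. That rule needs a finite-dimensional Euclidean space. As the dimension grows, its balls become almost disjoint and it degenerates into uniform weighting. The graph-based rules of [2] work for any metric, but come with no such deletion formula. Their attack bound also concerns a single target, and has an error term quadratic in the size of the feed.

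This leaves open whether the two assurances are compatible at all beyond bounded dimension. The answer depends on the metric.

**Contribution & Outline.** We call a weighting function explainable if it has a deletion formula of bounded radius, with no condition on the signs of the sharing coefficients (Section 3). All our weighting functions are intrinsic, i.e., they depend only on pairwise distances.

We first analyze iterated inverse-density reweighting. It yields an efficient, explainable and clone-robust rule for arbitrary metrics, which misses the fair share by a small power of the number of posts (Theorem 4.3).

Our main result removes all dependence on the number of posts when the metric has negative type, without introducing any dependence on the dimension (Theorem 5.2).

We then show that some hypothesis on the metric is needed. Rounding distances on the real line already makes such a guarantee impossible, and in arbitrary metric spaces a polynomial loss is unavoidable (Theorem 6.1). The same obstruction resolves the edge-sharing problem left open in [2] (Theorem 6.3).

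## 2 Related Work

**Clone-Robust Weighting.** Robustness to approximate clones was introduced in [1] and [11]. Our axioms, the deletion formula, and the device of averaging a discrete rule over a threshold come from [2]. The impossibility results in [2] concern graph weighting functions and rely on sign conditions for the sharing coefficients. Theorem 6.1 needs neither restriction. Inverse-density weights are a standard remedy for redundancy, recently applied to benchmarks in [8].

**Local Algorithms.** Explainable rules turn out to be analogues of local distributed algorithms for fractional covering. Polynomial lower bounds for such algorithms are known when the algorithm and the optimum use the same covering radius [6]. Here the algorithm's radius may be larger by any constant factor. Our lower bound uses an ultrafilter form of the Ramsey method of Naor and Stockmeyer [9], applied to block sizes rather than identifiers. A related deterministic bound for unit disk graphs appears in [7].

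On the positive side, Lemma 4.1 is a fractional, deterministic counterpart of the $O(\log\log n)$-round sparsification of Gfeller and Vicari [4], see also [5]. We need a version that does not know $n$.

**Geometry.** We use Schoenberg's embedding of metrics of negative type [12] and Maurey's sampling argument [10]. See [3] for background on these metrics.

## 3 Explainable and Flood-Resistant Weighting Functions

A *feed* is a non-empty finite pseudo-metric space $(S,d)$, and $B(y,s)$ denotes a closed ball in it. A weighting function $f$ assigns to each feed in some class a probability distribution $f(S)$ on $S$. It is *intrinsic* if it commutes with isometries between feeds. For any function $u$, we write $u(A)=\sum_{x\in A}u(x)$.

**Definition 3.1 (Clone-Robustness [2]).** A weighting function is *$\alpha$-clone-robust* if there are constants $L_n$ such that the following hold whenever $|S|=n$ and $x,y\in S$. All sets lie in a common ambient space.

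- **Positivity:** $f(S)(x)>0$.
- **Symmetry:** $f(S)$ is invariant under self-isometries of $S$.
- **Lipschitz Clone Fairness:** $|f(S)(x)-f(S)(y)|\le L_n\,d(x,y)$.
- **Lipschitz Continuity:** $|f(S)(x)-f(\pi S)(\pi x)|\le L_n\max_{z\in S}d(z,\pi z)$ for every bijection $\pi:S\to\pi S$.
- **$\alpha$-Lipschitz Locality:** if $d(x,y)\ge\alpha$, then $|f(S\cup A)(y)-f(S)(y)|\le L_n\max_{a\in A}d(x,a)$ for every finite set $A$ of new posts.

**Definition 3.2 (Explainability).** A positive weighting function is *$R$-explainable* if, for every feed with $|S|\ge2$ and every $x\in S$, there are real *sharing coefficients* $(\chi_{y\to x})_{y\in S}$ such that
$$f(S\setminus\{x\})(y)=\frac{f(S)(y)+\chi_{y\to x}}{1-\chi_{x\to x}}\qquad\text{for all }y\ne x,\tag{1}$$
where $\chi_{x\to x}<1$, and $\chi_{y\to x}=0$ whenever $d(x,y)>R$.

Equation (1) is the deletion formula of [2], without non-negativity. It has a simple reformulation. The *$R$-view* of $y$ is the isometry type of the pointed space $(B(y,R),y)$. An *$R$-local score* assigns to each $y\in S$ a number $u(S)(y)\ge0$ that depends only on its $R$-view. We write $Z(S)=\sum_y u(S)(y)$.

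**Lemma 3.3.** *If $u$ is a positive $R$-local score, then $u/Z$ is intrinsic and $R$-explainable. Conversely, every intrinsic $R$-explainable weighting function on the class of all finite metric spaces has this form.*

To model flooding, fix the distance $\rho>0$ within which a post counts as a variant of another. The *number of originals* $t(S)$ is the least number of posts whose $\rho$-balls cover $S$. Adding variants to a feed of $t$ posts, in any number and around all posts at once, keeps this number at most $t$. The visibility left to the worst-off topic is
$$\operatorname{share}_\alpha(f,S)=\min_{y\in S}f(S)\big(B(y,\alpha)\big).$$
We call $f$ *flood-resistant* if, for some $\alpha$, this share is bounded below by a positive function of $t(S)$ alone.

The benchmark is $1/t(S)$. Nothing better is possible when the originals are far apart. Without explainability, the benchmark is attained in every feed with $\alpha=2\rho$. To see this, average the uniform distributions on all maximal sets with pairwise distances above $2\rho$. Each such set has at most $t(S)$ elements and meets every $2\rho$-ball.

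## 4 Construction based on Iterated Reweighting

In a graph $G=(V,E)$, let $N[x]$ be the closed neighborhood of $x$ and $N^k[x]$ its $k$-hop neighborhood. Two vertices are *twins* if their closed neighborhoods coincide. For a non-zero $u:V\to\mathbb R_{\ge0}$, define
$$T_Gu(x)=\frac{u(x)}{\max_{z\in N[x]}u(N[z])},\qquad\text{with }0/0=0.$$
One application caps the weight of every neighborhood. It can also starve a region that borders a more crowded one. Further applications repair this quickly. Put $\theta_\ell=1/\binom{2\ell}{\ell}$ for $\ell\ge1$.

**Lemma 4.1.** *Let $u'=T_G^{\ell+1}u$.*

1. *We have $u'(V)\ge1$, and $u'(N[z])\le1$ for all $z$.*
2. *For all $y$, we have $u'(N^{2\ell+1}[y])\ge\big(u(N[y])/u(V)\big)^{\theta_\ell}$.*
3. *The value $u'(x)$ depends only on $G$ and $u$ within $2\ell+2$ hops of $x$.*
4. *If $V$ is partitioned into sets of twins, the totals of $u'$ on the parts depend only on the totals of $u$ and the adjacency between parts.*

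As in [2], we obtain Lipschitz guarantees by averaging over a scale $r\in[\rho,2\rho]$. We normalize after averaging, which preserves Equation (1). Call a surjection $\pi:S'\to S$ a *$\delta$-collapse* if $|d(\pi a,\pi b)-d(a,b)|\le2\delta$ for all $a,b\in S'$.

**Lemma 4.2.** *Let $(u_r)_{r\in[\rho,2\rho]}$ be positive $R$-local scores, measurable in $r$, with totals $Z_r$. Assume:*

- **(Cap)** *$Z_r(S)\ge1$, and $u_r(S)(B(z,\rho))\le1$ for all $z\in S$.*
- **(Stability)** *There are constants $c_n$ with the following property. If $|S|=n$ and $\pi:S'\to S$ is a $\delta$-collapse, then for all $r$ outside a set of measure at most $c_n\delta$ we have $Z_r(S')=Z_r(S)$, and also $u_r(S')=u_r(S)\circ\pi$ when $\pi$ is bijective.*

*Let $u=\frac1\rho\int_\rho^{2\rho}u_r\,dr$. Then $Z(S)\le t(S)$, and $u/Z$ is intrinsic, $R$-explainable and $(R+\rho)$-clone-robust.*

Let $G_r(S)$ join the posts at distance at most $r$. Give each twin class one unit of weight, split evenly, and apply $T^{\ell+1}_{G_r(S)}$. This gives our first rule.

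**Theorem 4.3.** *For all $\rho>0$ and $\ell\ge1$, there is an intrinsic weighting function on all feeds that is $(4\ell+8)\rho$-explainable, $(4\ell+9)\rho$-clone-robust, and satisfies*
$$\operatorname{share}_{(4\ell+2)\rho}(f,S)\ \ge\ \frac{|S|^{-\theta_\ell}}{t(S)}.$$
*It can be evaluated with $\mathrm{poly}(|S|,\ell)$ arithmetic operations.*

For instance, $\ell=4$ guarantees half of the fair share on all feeds of at most $2^{70}$ posts. In general, radii $O(\rho\log\log n)$ suffice for this on feeds of at most $n$ posts. For fixed radii, however, the guarantee still deteriorates with the size of the flood.

## 5 Flood Resistance for Metrics of Negative Type

A feed has *negative type* if $\sqrt d$ can be realized as the distance between points of a Euclidean space [12]. Examples include the Euclidean, angular, $\ell_1$, Hamming, Jaccard and tree metrics.

Lemma 4.1 can be applied arbitrarily often within a bounded radius if the scales decrease geometrically. This helps only if the feed has a controlled covering number at each scale, and below $\rho$ the attacker controls the geometry. We therefore first remove the attacker's noise by averaging.

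### 5.1 Denoising

Fix $r\in[\rho,2\rho]$ and place the posts in Euclidean space so that $\|x-y\|^2=d(x,y)/r$. A *word* is a finite sequence of posts, located at the mean of its letters. Distinct words may have the same location. Distances between means are intrinsic, because
$$\Big\|\sum_x\xi_x\,x\Big\|^2=-\frac1{2r}\sum_{x,y}\xi_x\xi_y\,d(x,y)\qquad\text{whenever }\sum_x\xi_x=0.\tag{2}$$

Let $q=2^{20}$ and $\lambda=127/128$. Given a non-empty set $V$ of words of equal length, a scale $\sigma>0$ and an integer $M\ge2$, we use the following terms.

- A *crowd* is a set of $2M$ words of $V$ whose pairwise distances lie in $(\sigma/2,2\sigma]$.
- A *sample* is a concatenation of $q$ members of a crowd, with repetitions allowed, that lies within $\sigma/256$ of the crowd's mean.
- A *survivor* is a word of $V$ at distance more than $2\sigma$ from every sample.

The *$(\sigma,M)$-denoising* $V'$ consists of all samples, together with the $q$-fold repetition of each survivor. The *parent* of a word of $V'$ is the first of its $q$ blocks.

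**Lemma 5.1.** *Every word of $V$ is within $2\sigma$ of a word of $V'$, and every word of $V'$ is within $2\sigma$ of its parent. If $V$ is covered by $M$ Euclidean balls of radius $\sigma$, then $V'$ is covered by $M^{q+1}$ Euclidean balls of radius $\lambda\sigma$.*

The covering bound depends neither on $|V|$ nor on the dimension.

### 5.2 The Weighting Function

Fix $\varepsilon\in(0,1]$. For a given $\ell$, let $p$ be the least integer with $513(2\ell+1)\lambda^p\le1$. Then $(q+1)^p$ grows polynomially in $\ell$, while $\theta_\ell\le2^{-\ell}$. We can therefore choose $\ell$ such that
$$\beta:=3(q+1)^p\,\theta_\ell\le\varepsilon/2.$$

Let $m\ge2$ be a guess for the number of originals. Set $\sigma_j=\lambda^j$, $M_j=m^{(q+1)^j}$ and $V_0=S$, and let $V_{j+1}$ be the $(\sigma_j,M_j)$-denoising of $V_j$. For each level $j\in\{0,p,2p,\dots\}$, define the following.

- The graph $G_j$ joins the words of $V_j$ at distance at most $513\sigma_j$.
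- For $j>0$, the *predecessor* $\operatorname{pr}(a)\in V_{j-p}$ of $a\in V_j$ is its $p$-fold parent.
- Two words of $V_j$ are *equivalent* if they are twins in $G_j$ and, when $j>0$, their predecessors are equivalent. Write $[a]$ for the class of $a$.
- A word $a$ is *simple* if $N[a]$ meets at most $M_j$ classes. This depends only on $[a]$.

Weights now pass from fine to coarse levels:
$$\tilde u_j(a)=\begin{cases}1/|[a]|&\text{if $a$ is simple,}\\ u_{j+p}\big(\operatorname{pr}^{-1}(a)\big)&\text{otherwise,}\end{cases}\qquad\quad u_j=T_{G_j}^{\ell+1}\,\tilde u_j.\tag{3}$$

This recursion terminates. If $|S|=n$, then $|V_j|\le n^{q^j}\le2^{(q+1)^j}\le M_j$ from some level $J(n)$ on, and there all words are simple.

Write $u^{r,m}$ for the resulting score $u_0$ on $S$. We apply Lemma 4.2 to the mixture of guesses
$$u_r=\sum_{h\ge1}\frac{u^{r,2^h}}{h(h+1)}.$$

**Theorem 5.2.** *For every $\varepsilon\in(0,1]$ there are constants $\kappa,c>0$ with the following property. For every $\rho>0$, there is an intrinsic weighting function on all feeds of negative type that is $\kappa\rho$-explainable, $\kappa\rho$-clone-robust, and satisfies*
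$$\operatorname{share}_{\kappa\rho}(f,S)\ \ge\ \frac{c}{t(S)^{1+\varepsilon}}.$$

A single rule thus serves all dimensions and all flood sizes, and its exponent is within $\varepsilon$ of the best possible. The Lipschitz constants depend on the cardinality, as Definition 3.1 allows. The constants $\kappa$ and $c$ depend only on $\varepsilon$.

## 6 Limits of Explainability

### 6.1 Impossibility in Arbitrary Metric Spaces

The *rounded line* is $\mathbb R$ with the metric $\rho\lceil|x-y|/\rho\rceil$.

**Theorem 6.1.** *Fix $\rho,\alpha,R>0$, and let $\mathcal E$ be the set of intrinsic $R$-explainable weighting functions on all finite metric spaces.*

1. *For every $f\in\mathcal E$, the infimum of $\operatorname{share}_\alpha(f,S)$ is zero over finite subsets $S$ of the rounded line with $t(S)\le2\lceil\alpha/\rho\rceil+2\lceil R/\rho\rceil+2$.*
2. *There are $\theta>0$ and arbitrarily large feeds $S$ such that every $f\in\mathcal E$, and every mixture of members of $\mathcal E$, satisfies*
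$$\operatorname{share}_\alpha(f,S)\le\frac{|S|^{-\theta}}{t(S)}.$$

The polynomial loss in Theorem 4.3 is therefore necessary, although we do not match its exponent. Mixtures include the class-uniform rule $f_{\nu,w^{\mathrm{CU}}}$ of [2], which is a normalized local score at each threshold.

The obstruction is the following family. A *staircase* is a strictly increasing self-map $\phi$ of an integer half-line $\{a,a+1,\dots\}$ with $\phi(i)\ge i+2$. Join $i<j$ whenever $j\le\phi(i)$. In this graph, and in its restriction to any interval, the distance between $i\le j$ is
$$d_\phi(i,j)=\min\{s\ge0:\phi^s(i)\ge j\}.$$
The *layers* are the intervals $[\phi^s(a),\phi^{s+1}(a))$ for $s\ge0$. They are cliques, and edges join only equal or consecutive layers.

Given integers $k,g\ge1$, let $X_\phi$ consist of the first $g+2k$ layers. Its *middle* is what remains after removing the first $k$ and the last $k$ of them.

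**Lemma 6.2.** *For all integers $k,g\ge1$ and every $C\ge1$, no $k$-local score gives the middle of every $X_\phi$ a total in $[1,C]$.*

### 6.2 Impossibility of Edge-Sharing

A *graph weighting function* $w$ assigns a probability distribution to the vertices of each finite graph. Following [2], it is *$k$-clone-robust* if it is invariant under isomorphisms, and if deleting a twin of $x$ leaves unchanged all weights more than $k$ hops from $x$.

An edge $e$ *admits edge-sharing coefficients* if there is $\eta\in(0,1]$ such that
$$w(G-e)(z)=\eta\,w(G)(z)\qquad\text{for all $z$ more than $k$ hops from both endpoints of $e$.}\tag{4}$$

For $k=1$, it is shown in [2] that (4) is incompatible with two further requirements, endpoint expansion and bystander contraction. The case $k\ge2$ is left open there. So is a proof under a weaker endpoint condition, for which the authors give numerical evidence. In fact, neither requirement is needed.

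**Theorem 6.3.** *For every $k>0$ and every $k$-clone-robust graph weighting function, some edge of some graph admits no edge-sharing coefficients.*

The theorems are proved in Appendix A and the lemmas in Appendix B.

## 7 Discussion

**Summary of Results.** For intrinsic rules, deletion-based explanations and flood resistance can be combined for all metrics of negative type, and cannot be combined for arbitrary metrics. High dimension is no obstacle, while rounding distances on a line is.

**Practical Instantiation.** Theorem 5.2 is an existence result. Its constants are very large, and enumerating crowds is not efficient. The rule to implement is that of Theorem 4.3, whose loss is small at realistic feed sizes. Both rules give exact deletion formulas, but we do not claim that their coefficients are non-negative or symmetric.

**Future Work.** The exponent in Theorem 6.1 comes from a compactness argument, and its true dependence on the radii remains open. For negative type, we do not know whether a share $\Omega(1/t)$ is possible, or whether all properties in Theorem 5.2 can be achieved in polynomial time.

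## A Proofs of the Main Theorems

### Proof of Theorem 4.3

Let $v_r(x)$ be the inverse of the size of the twin class of $x$ in $G_r(S)$, and let $u_r=T_{G_r(S)}^{\ell+1}v_r>0$.

- **Locality and Cap.** The twin class of $x$ is determined within two hops. By Lemma 4.1, $u_r$ is $(2\ell+4)r$-local and satisfies (Cap).
- **Stability.** Let $\pi:S'\to S$ be a $\delta$-collapse with $|S|=n$. Discard all $r$ within $2\delta$ of a distance occurring in $S$, including zero. These have measure at most $4n^2\delta$. For the remaining $r$, we have $a\in N[b]$ if and only if $\pi a\in N[\pi b]$. Twin classes therefore correspond bijectively, and Lemma 4.1(4) gives equal totals. A bijective $\pi$ is a graph isomorphism.
- **Share.** We have $v_r(N[y])\ge1$ and $v_r(S)\le|S|$. Hence $u_r(B(y,(4\ell+2)\rho))\ge|S|^{-\theta_\ell}$ by Lemma 4.1(2).

Lemma 4.2 gives the stated properties. The integral is a sum over $O(|S|^2)$ distinct graphs, which gives the complexity bound. ∎

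### Proof of Theorem 5.2

We verify the hypotheses of Lemma 4.2 and then bound the share. Since $\sum_{i\ge j}2\sigma_i=256\sigma_j$, Lemma 5.1 gives, for all $j\le j'$:

> (∗) Every word of $V_j$ is within $256\sigma_j$ of a word of $V_{j'}$. Every word of $V_{j'}$ is within $256\sigma_j$ of its iterated parent in $V_j$.

**Positivity and Cap.** By downward induction, $\tilde u_j$ is non-zero. Indeed, either some word is simple, or $\tilde u_j$ has the same total as $u_{j+p}$. Since $B(z,\rho)\subseteq N_{G_0}[z]$, Lemma 4.1(1) gives (Cap) for every $u^{r,m}$, whether or not the guess is correct. Their convex combination $u_r$ inherits it. For $m\ge|S|$ all posts are simple, so $u^{r,m}>0$. Hence $u_r>0$.

**Locality.** The construction is intrinsic by (2). Run it on $S$ and on $S\setminus\{x\}$, in the same Euclidean space. Say that two objects *agree beyond $b$* if they coincide on words at Euclidean distance more than $b$ from $x$.

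The two sets $V_0$ agree beyond $0$. Suppose that the sets $V_j$ agree beyond $b$. A sample is within $2\sigma_j$ of every member of its crowd, so the samples agree beyond $b+2\sigma_j$. The survivors then agree beyond $b+4\sigma_j$. Summing over $j$, all sets $V_j$ agree beyond $512$.

The class of a word $a$, and whether $a$ is simple, are determined by the closed neighborhoods of the words in $N[a]$ and of their iterated predecessors. By (∗), these neighborhoods lie within $513+256+513$ of $a$. Classes and simplicity thus agree beyond $1800$ at every level.

Start recursion (3) at level $J(|S|)$, where all words are simple in both runs. By (∗) and Lemma 4.1(3), level $j$ enlarges the region of disagreement by at most $(256+513(2\ell+2))\sigma_j$. These scales sum to at most $2$ over $j\in\{0,p,2p,\dots\}$. The final scores therefore agree beyond
$$b_*=1800+2\big(256+513(2\ell+2)\big).$$
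Deleting a post at distance more than $R=2\rho b_*^2$ from $y$ thus leaves $u_r(y)$ unchanged. So $u_r$ is $R$-local.

**Stability.** Let $|S|=n$ and $J=J(n)$. Up to level $J$, the construction uses the metric only to compare a threshold with the distance between two means. Each mean is that of a non-empty set of words of a common length $q^j$, with $j\le J$. The thresholds belong to a finite set of positive numbers that does not depend on $m$.

The number of all such possible comparisons in $S$ is bounded in terms of $n$. By (2), each has the form $Q\le\tau r$, where $\tau$ is a squared threshold and $Q$ does not depend on $r$. In particular, $u^{r,m}$ is piecewise constant in $r$.

Let $\pi:S'\to S$ be a $\delta$-collapse, acting on words letter by letter. The vector $\xi$ in (2) has $\ell_1$-norm at most $2$. So the value of $Q$ for two means in $S'$ differs by at most $4\delta$ from its value for their images.

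Discard every $r$ for which $|Q-\tau r|\le4\delta$ for some possible comparison in $S$. The discarded set has measure at most $c_n\delta$, and does not depend on $m$.

For any remaining $r$, we claim that $\pi$ maps $V_j(S')$ onto $V_j(S)$ for all $j\le J$. This holds for $j=0$. Assume it holds for some $j<J$.

- A crowd in $S'$ maps injectively to a crowd in $S$, since pairwise comparisons agree.
- Every crowd in $S$ lifts to a crowd in $S'$, by choosing one preimage for each member.
- Comparisons with the means of corresponding crowds agree. So samples map onto samples, and a word survives exactly when its image does.

This proves the claim.

The map $\pi$ commutes with predecessors. Moreover, $a\in N[b]$ holds in $G_j(S')$ exactly when $\pi a\in N[\pi b]$ holds in $G_j(S)$. By induction on the level, $\pi$ induces a bijection between classes that preserves adjacency, predecessors and simplicity. In particular, all words of $V_J(S')$ are simple, however large $S'$ is.

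By (3) and Lemma 4.1(4), downward induction from $J$ shows that corresponding classes have equal totals at every level. Hence $Z_r(S')=Z_r(S)$. If $\pi$ is bijective, it is an isomorphism of the whole construction up to level $J$, and the scores agree pointwise.

Lemma 4.2 now gives explainability and clone-robustness with $\kappa=2b_*^2+1$.

**Share.** Let $t=t(S)$ and $m\ge\max(t,2)$. The set $V_0$ is covered by $m$ balls of radius $1$. By Lemma 5.1, each $V_j$ is covered by $M_j$ balls of radius $\sigma_j$. The words in one such ball form a clique of $G_j$, which has two consequences.

- By Lemma 4.1(1), $u_j(V_j)\le M_j$.
- There are at most $M_j^2$ simple classes, since a ball containing a simple word meets at most $M_j$ classes.

Therefore $\tilde u_j(V_j)\le M_{j+p}+M_j^2\le M_{j+p}^2$.

We show by downward induction from $J$ that
$$u_j\big(N^{2\ell+1}[y]\big)\ge M_j^{-\beta}\qquad\text{for all }y\in V_j.\tag{5}$$
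By Lemma 4.1(2), it suffices to prove $\tilde u_j(N[y])\ge1/M_{j+p}$, because $M_{j+p}^{-3\theta_\ell}=M_j^{-\beta}$.

If $N[y]$ contains a simple word, it contains that word's class, which has total weight $1$. This covers the base case $j=J$.

Otherwise, use (∗) to choose $y'\in V_{j+p}$ within $256\sigma_j$ of $y$. By induction, the words within $2\ell+1$ hops of $y'$ carry weight at least $M_{j+p}^{-\beta}\ge1/M_{j+p}$. They lie within $513(2\ell+1)\sigma_{j+p}\le\sigma_j$ of $y'$. Their predecessors thus lie within $(256+1+256)\sigma_j$ of $y$, that is, in $N[y]$. None of these predecessors is simple, so they receive this weight in (3). This proves (5).

Finally, take the least $h\ge1$ with $2^h\ge t$, so that $2^h\le2t$. At level $0$, we have $N^{2\ell+1}[y]\subseteq B(y,\kappa\rho)$. Since $Z(S)\le t$ and $\beta\le\varepsilon/2$,
$$f(S)\big(B(y,\kappa\rho)\big)\ge\frac{(2t)^{-\beta}}{t\,h(h+1)}\ge\frac{c}{t^{1+\varepsilon}}$$
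for a constant $c>0$ depending only on $\varepsilon$. ∎

### Proof of Theorem 6.1

Rescale so that $\rho=1$. Set $k=\lceil R\rceil$, $g=2\lceil\alpha\rceil+1$ and $h=g+2k$. Each $X_\phi$ has diameter at most $h$ and is covered by $h$ unit balls. Let $y_\phi$ be a point of its central layer, so that $B(y_\phi,\alpha)$ lies in the middle. By Lemma 3.3, each $f\in\mathcal E$ equals $u/Z$ for a positive $k$-local score $u$.

**Part 1.** Every staircase embeds in the rounded line. Map layer $s$ increasingly into $[s,s+1)$ by a function $H$ with $H(a)=0$ and $H(\phi(i))=H(i)+1$. This can be done layer by layer, inserting the points outside the image of $\phi$ in order. Then $d_\phi(i,j)=\lceil|H(i)-H(j)|\rceil$.

Add to $X_\phi$ a point $o$ at distance more than $h$ from it. The resulting feed has at most $h+1$ originals. Scale $u$ so that an isolated point has score $1$.

Suppose that all these feeds have share at least $c>0$. The ball around $o$ gives $Z\le1/c$. The ball around $y_\phi$ then has score at least $cZ\ge c$. So $u/c$ gives every middle a total in $[1,c^{-2}]$, contradicting Lemma 6.2.

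**Part 2: a finite certificate.** Put $C=4h$. For a $k$-view $\tau$, let $A_\phi(\tau)$ count the points of $X_\phi$ with that view. Let $B_\phi(\tau)$ count those among them that lie in $B(y_\phi,\alpha)$. By Lemma 6.2, the system
$$u\ge0,\qquad\langle u,A_\phi\rangle\le C,\qquad\langle u,B_\phi\rangle\ge1\qquad\text{for all }\phi$$
has no solution. Each constraint involves finitely many variables, and the constraints for $\phi$ confine these variables to $[0,C]$. By compactness, finitely many staircases already give an infeasible system.

Farkas' lemma over $\mathbb Q$ gives non-negative integers $\mu_\phi$ and $\nu_\phi$, with respective sums $P$ and $Q$, such that
$$\sum_\phi\mu_\phi A_\phi\ge\sum_\phi\nu_\phi B_\phi\quad\text{coordinatewise,}\qquad Q>CP.$$
Here $P>0$, since each $B_\phi$ is non-zero.

For each $\phi$, take $Q\mu_\phi$ unmarked and $P\nu_\phi$ marked copies of $X_\phi$. Let $Y$ be the union of all copies, with distance $h$ between points of different copies. There are $K=PQ$ copies of each kind. Let $U$ be the union of the balls $B(y_\phi,\alpha)$ in the marked copies. The inequalities above show that every view occurs at least $C$ times as often in $Y$ as in $U$.

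**Part 2: amplification.** Let $S=Y^s$, with the maximum metric. Balls in $S$ are products of balls, so the view of a point is determined by the views of its coordinates. Every $s$-tuple of views occurs at least $C^s$ times as often in $S$ as in $U^s$. Hence
$$f(S)(U^s)\le C^{-s}$$
for every $f\in\mathcal E$, and by linearity for every mixture.

The set $U^s$ is a disjoint union of $K^s$ balls of radius $\alpha$, and $t(S)\le(2Kh)^s$. One of these balls therefore has weight at most
$$(CK)^{-s}=2^{-s}(2Kh)^{-s}\le\frac{|S|^{-\theta}}{t(S)},\qquad\text{where }\theta=\frac1{\log_2|Y|}.\qquad∎$$

### Proof of Theorem 6.3

Rounding $k$ up only weakens the hypotheses, so assume that $k$ is an integer. Suppose that (4) holds for all edges of all graphs. Let $G^+$ be $G$ with two additional isolated vertices $o,o'$.

Deleting edges never increases the weight of $o$, and this weight is positive in the edgeless graph. We may therefore define
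$$u(G)(x)=\frac{w(G^+)(x)}{w(G^+)(o)},\qquad Z(G)=\sum_{x\in V(G)}u(G)(x)=\frac1{w(G^+)(o)}-2.$$

**Bounds on $Z$.** Deleting an edge never decreases $Z$, and adding a twin preserves it. By symmetry, the edgeless graph on $c$ vertices has $Z=c$. Comparing with a complete graph and with a disjoint union of cliques gives $1\le Z(G)\le c$ whenever $G$ is partitioned into $c$ cliques.

**Locality.** Put $K=k+1$, and let $B$ be the subgraph induced on $N^K[x]$. In $G^+$, delete all edges outside $B$. Then join the vertices outside $B\cup\{o\}$ into a clique. By (4), both steps preserve the ratio of the weights of $x$ and $o$. By $k$-clone-robustness, so does shrinking this clique to $o'$. Hence $u(G)(x)=u(B)(x)$, which depends only on the $K$-view of $x$.

**Long graphs have large totals.** All vertices of all cycles $C_m$ with $m\ge2K+2$ have the same rooted subgraph $B$. So $Z(C_m)=\gamma m$ for a constant $\gamma$, which is positive because $Z\ge1$.

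Consider $X_\phi$ with $h=g+2K$ layers, where $g\ge2$. Group its vertices by their distance from the first vertex. This gives $m\ge h$ groups, with edges only within a group or between consecutive groups. Adding edges turns $X_\phi$ into $C_m$ with added twins, so $Z(X_\phi)\ge\gamma h$.

**Conclusion.** The vertices in the first $K$ layers keep their scores in the subgraph induced on the first $2K$ layers. That subgraph is partitioned into $2K$ cliques, so these scores total at most $2K$. The same holds at the other end.

The middle therefore has a total in $[\gamma h-4K,\ h]$ for every $\phi$. For $g$ large enough, this contradicts Lemma 6.2. ∎

## B Proofs of the Lemmas

### Proof of Lemma 3.3

Given $u$, write $S^-=S\setminus\{x\}$. Equation (1) holds with
$$\chi_{x\to x}=1-\frac{Z(S^-)}{Z(S)},\qquad\chi_{y\to x}=\frac{u(S^-)(y)-u(S)(y)}{Z(S)}\quad(y\ne x).$$
The latter coefficient vanishes when $d(x,y)>R$.

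Conversely, (1) implies that deleting a point preserves the ratio of the weights of any two points at distance more than $R$ from it. Fix $y\in S$ and let $B=B(y,R)$. For $D>2R$, add a point $o_D$ at distance $D$ from every point of $B$, and set
$$u(S)(y)=\frac{f(B\cup\{o_D\})(y)}{f(B\cup\{o_D\})(o_D)}.$$

This value does not depend on $D$. To see this, add both $o_D$ and $o_{D'}$, at mutual distance $\max(D,D')$. Deleting $B$ preserves the ratio of their weights, so that ratio is $1$ by symmetry. Deleting either of them preserves the ratio between $y$ and the other. Thus $u$ is a positive $R$-local score.

Now add to $S$ a point $o$ at a common distance $D>2R+\operatorname{diam}S$ from all posts. Deleting $S\setminus B(y,R)$ shows that the weights of $y$ and $o$ in $S\cup\{o\}$ have ratio $u(S)(y)$. This holds for every $y$. Deleting $o$ then shows that $f(S)$ is proportional to $u(S)$. ∎

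### Proof of Lemma 4.1

The denominator of $T_Gu(x)$ is at most $u(V)$. It is at least $u(N[z])$ when $x\in N[z]$. This proves (1) after any positive number of applications.

The denominator is determined within two hops and is equal for twins. Closed neighborhoods are unions of twin classes. This proves (3) and (4).

For (2), assume $u(N[y])>0$, since otherwise there is nothing to prove. Let $u_a=T_G^{a+1}u$, and define
$$A(a,b)=-\log u_a\big(N^{2b+1}[y]\big),\qquad0\le a,b\le\ell.$$
Then $A(0,0)\le\log\big(u(V)/u(N[y])\big)$. By (1), we have $u_{a+1}\ge u_a$, so $A$ is non-increasing in both arguments.

On $N^{2b+1}[y]$, the denominator of $T_Gu_a$ is at most $u_a(N^{2b+3}[y])$. Hence
$$A(a,b)\ge A(a+1,b)+A(a,b+1)\qquad\text{for }a,b<\ell.$$
Using Pascal's rule, and monotonicity when $a=\ell$ or $b=\ell$, we obtain
$$A(a,b)\ge\binom{2\ell-a-b}{\ell-a}A(\ell,\ell).$$
In particular, $A(\ell,\ell)\le\theta_\ell A(0,0)$, which is (2). ∎

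### Proof of Lemma 4.2

By (Cap), we have $0<u_r\le1$ and $1\le Z_r(S)\le t(S)$. The same bounds hold for $u$ and $Z$. Lemma 3.3 shows that $f=u/Z$ is intrinsic, positive and $R$-explainable. For the Lipschitz axioms, we use
$$\Big|\frac uZ-\frac{u'}{Z'}\Big|\le|u-u'|+|Z-Z'|.$$

- **Continuity.** A bijection that moves each post by at most $\delta$ is a $\delta$-collapse. By (Stability), each weight changes by at most $(1+n)c_n\delta/\rho$.
- **Clone Fairness.** Apply continuity to the transposition of $x$ and $y$.
- **Locality.** Let $\delta=\max_{a\in A}d(x,a)$ and $d(x,y)\ge R+\rho$. If $\delta\ge\rho$, the change is trivially at most $\delta/\rho$. Otherwise, all of $A$ is at distance more than $R$ from $y$, so $u(y)$ is unchanged. Moreover, $t(S\cup A)\le n$, and sending $A$ to $x$ defines a $\delta$-collapse. So $Z$ changes by at most $nc_n\delta/\rho$. ∎

### Proof of Lemma 5.1

A word of $V$ either survives or is within $2\sigma$ of a sample. A sample lies in the convex hull of its crowd, which has diameter at most $2\sigma$. This proves the first two claims.

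We use Maurey's observation [10]. If a distribution is supported in a Euclidean ball of radius $s$, the mean of $q$ independent draws has expected squared error at most $s^2/q$. So some choice of $q$ support points has a mean within $s/1024$ of the true mean. In particular, every crowd has a sample.

Now fix a cover of $V$ by $M$ balls of radius $\sigma$.

**Survivors.** If one of the balls contains a crowd, it contains a sample by convexity, and hence contains no survivor. In any other ball, a maximal set of words with pairwise distances above $\sigma/2$ has fewer than $2M$ elements. The survivors are thus covered by $2M^2$ balls of radius $\sigma/2$.

**Samples.** Assign each member of a crowd to the center of a ball containing it. Pair up members that have the same center. At most $M$ of the $2M$ members remain unpaired.

By the parallelogram law, the midpoint of each pair is within
$$\sqrt{\sigma^2-\sigma^2/16}\le\frac{31}{32}\sigma$$
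of its center. The crowd's mean is therefore within $63\sigma/64$ of the mean $\bar c$ of the assigned centers.

These centers lie within $3\sigma$ of any fixed member of the crowd. So $\bar c$ is within $3\sigma/1024\le\sigma/256$ of a mean of $q$ centers. Every sample of the crowd is then within
$$\Big(\frac{63}{64}+\frac1{256}+\frac1{256}\Big)\sigma=\lambda\sigma$$
of this mean.

There are at most $M^q$ means of $q$ centers, and $M^q+2M^2\le M^{q+1}$. ∎

### Proof of Lemma 6.2

For $L\ge1$, the *$L$-profile* of $\phi$ at $i$ is the list of the numbers $\phi(j)-i$ for $i\le j\le\phi^{L-1}(i+1)$. The $0$-profile is empty. An *$L$-scheme* is a function $v(\phi,i)\ge0$ that depends only on the $L$-profile and satisfies
$$1\le\sum_{b\le i<\phi^g(b)}v(\phi,i)\le C\tag{6}$$
for every staircase $\phi$ and every $b$ in its domain.

**A score yields a scheme.** Suppose that a score $u$ violates the lemma. Let $v(\phi,i)$ be the total score of the interval $[\phi^k(i),\phi^k(i+1))$, with views taken in the infinite staircase.

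The $k$-balls of these points lie in $[i,\phi^{2k}(i+1))$, so $v$ depends only on the $(2k+1)$-profile. The sum in (6) is the score of the middle of the staircase started at $b$. Thus $v$ is a $(2k+1)$-scheme.

**There is no $0$-scheme.** A $0$-scheme is a constant $c$. The staircases $\phi(i)=i+s$ would give $1\le cgs\le C$ for all $s\ge2$, which is impossible.

It remains to turn an $L$-scheme $v$ with $L\ge1$ into an $(L-1)$-scheme.

**Blowing up a staircase.** Given $\phi$, let $(n_b)$ be an integer sequence indexed by its domain, with positive non-decreasing gaps $n_{b+1}-n_b$. Define
$$\psi(j)=j-n_b+n_{\phi(b)}\qquad\text{for }n_b\le j<n_{b+1}.$$
This is a staircase, because block $b$ fits inside block $\phi(b)$. It satisfies $\psi(n_b)=n_{\phi(b)}$. Put
$$F_i=\sum_{n_i\le j<n_{i+1}}v(\psi,j)\in[0,C].$$

Let $e=\phi^{L-1}(i+1)$. The $L$-profiles in this sum involve only the restriction of $\psi$ to $[n_i,n_e]$. So $F_i$ is a function of the variables $n_b$ with $b$ in
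$$I=[i,e]\cup\phi([i,e]).$$
This function is determined by the *pattern* at $i$, by which we mean the isomorphism type of the ordered set $I$ with the partial map $\phi|_{[i,e]}$.

**The pattern depends only on the $(L-1)$-profile.** For $L=1$, the pattern is always $i<i+1<\phi(i)<\phi(i+1)$.

For $L\ge2$, put $e'=\phi^{L-2}(i+1)$, so that $\phi(e')=e$. The $(L-1)$-profile specifies $\phi$ on $[i,e']$, up to translation. The points of $(e',e]$ are mapped increasingly to points above $e$, and the pattern records nothing else about them.

**Passing to the limit.** Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. Writing $I=\{b_1<\dots<b_s\}$, define
$$v'(\phi,i)=\lim_{n_{b_1}\to\mathcal U}\ \cdots\ \lim_{n_{b_s}\to\mathcal U}F_i.$$
This limit depends only on tuples in which each entry is sufficiently large in terms of the preceding ones. Such tuples extend to sequences with non-decreasing gaps. The limit exists because $F_i$ is bounded. It depends only on the pattern, and hence only on the $(L-1)$-profile.

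Inserting limits over variables on which a function does not depend leaves its iterated limit unchanged. We can therefore compute all terms of a finite sum by one common iterated limit, taken in the order of the indices:
$$\sum_{b\le i<\phi^g(b)}v'(\phi,i)=\lim\cdots\lim\sum_{n_b\le j<\psi^g(n_b)}v(\psi,j)\ \in[1,C].$$
So $v'$ is an $(L-1)$-scheme. Repeating this step produces a $0$-scheme, a contradiction. ∎
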